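# A Short Proof of the Wada–Fujisaki Stopping Rule for Simultaneous Perturbation Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A short proof is given of the stopping rule of Wada and Fujisaki for simultaneous perturbation stochastic approximation (SPSA). The setting is theirs: a quadratic objective with Hessian between $I/2$ and $I$, prescribed gains, symmetric Bernoulli perturbations, and independent centered noise of finite variance. The proof consists of one fourth-moment inequality for a single iteration, two telescoping recursions, and the Markov inequality. It establishes the rule with the constants as originally stated, whereas the original argument needs one factor of the iteration count to be squared.**

## I. INTRODUCTION

Simultaneous perturbation stochastic approximation (SPSA) [1] minimizes a function that can be observed only through noisy values. Each iteration takes two measurements along a random direction and moves according to their difference. To use the method, one must decide how many iterations are enough.

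Wada and Fujisaki [2] answered this question for strongly convex quadratic objectives, following earlier work on linear equations [3]. They solve the error recursion by a random transition matrix. They then bound the mean of this matrix and two contributions to the covariance of the error, using matrix inequalities and exponential estimates of products. This argument gives a larger iteration count than the one in their theorem. In fact, the stated count cannot be obtained by applying the Markov inequality to the mean squared error (see Section IV).

In this paper, we prove the theorem as stated, without transition matrices or covariance matrices. We show that the linear part of the $k$-th iteration multiplies the fourth moment by at most $(1-1/(3n+k))^2$. These factors telescope, and the same inequality controls both the initial error and the accumulated noise.

Several ingredients come from earlier work. The error recursion is that of [2]. Its splitting into a transient part and a noise part is standard in linear stochastic approximation; see, for example, [4]. Applying the Pythagorean theorem to a random projection is the usual first step in the analysis of the randomized Kaczmarz method [5]. Higher moments have been propagated step by step for stochastic gradient methods [6], random matrix products [7], and randomized linear solvers [8]. Our contribution is the explicit one-step inequality and the proof that results from it. Related guarantees concern a mean-square criterion [9], or a zeroth-order method with sub-Gaussian noise and different gains [10]. None of these results is used in our proof.

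Section II states the problem and the theorem, and Section III contains the entire proof. Section IV compares it with the original argument, Section V evaluates the bounds on an example, and Section VI concludes.

## II. PROBLEM FORMULATION AND MAIN RESULT

Let the objective function on $\mathbb{R}^n$ be

$$f(x)=\frac12x^{\mathrm T}Hx+h^{\mathrm T}x+d,\qquad \frac12I\preceq H\preceq I,$$

where $H$ is symmetric. Its minimizer is $x^*=-H^{-1}h$. From a fixed $x_1\in\mathbb{R}^n$, SPSA generates

$$
\begin{aligned}
x_{k+1}&=x_k-a_k\hat g_k,\\
\hat g_{k,i}&=\frac{f(x_k+c_k\delta_k)-f(x_k-c_k\delta_k)+\varepsilon_k^+-\varepsilon_k^-}{2c_k\delta_{k,i}},\qquad i=1,\dots,n,
\end{aligned}\tag{1}
$$

with $a_k=(n+k)^{-1}$ and $c_k=(n+k)^{-1/6}$. Each entry $\delta_{k,i}$ of $\delta_k$ is uniform on $\{-1,1\}$. The noise variables $\varepsilon_k^\pm$ have mean $0$ and variance $\sigma^2$. All these random variables are mutually independent. We write $\|\cdot\|$ for the Euclidean norm.

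The following is Theorem 1 of [2].

*Theorem 1:* Let $\alpha>0$, $\beta>0$, and $\gamma\in(0,1)$. Let $\bar k$ be a positive integer with $\bar k\ge\max\{\tau_1,\tau_2\}$, where

$$\tau_1=\frac{n+1}{\alpha^2}\left(1+\sqrt{\frac{n\exp(1)}{\gamma}}\right)-n,\tag{2}$$

$$\tau_2=2\left(\frac{6n\sigma^2\exp(1)}{\beta^2\gamma}\right)^{3/2}-n.\tag{3}$$

Then, for every $x_1\in\mathbb{R}^n$, the iteration (1) satisfies

$$\mathsf P\left(\|x_{\bar k}-x^*\|\le\alpha\|x_1-x^*\|+\beta\right)\ge1-\gamma.$$

## III. PROOF OF THEOREM 1

Put $e_k=x_k-x^*$. Since $f(x_k+c_k\delta_k)-f(x_k-c_k\delta_k)=2c_k\delta_k^{\mathrm T}He_k$ and $1/\delta_{k,i}=\delta_{k,i}$, the iteration (1) reads

$$e_{k+1}=A_ke_k-\xi_k,\qquad A_k=I-\frac{\delta_k\delta_k^{\mathrm T}H}{n+k},\qquad \xi_k=\frac{\varepsilon_k^+-\varepsilon_k^-}{2(n+k)^{5/6}}\,\delta_k.$$

Hence $e_k=u_k+v_k$, where

$$u_{k+1}=A_ku_k,\quad u_1=e_1,\qquad\qquad v_{k+1}=A_kv_k-\xi_k,\quad v_1=0.$$

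We first estimate a single step.

*Lemma 1:* For every $k\ge1$ and every fixed $w\in\mathbb{R}^n$,

$$\mathsf E\|A_kw\|^4\le\rho_k^2\|w\|^4,\qquad \rho_k=1-\frac{1}{3n+k}.$$

*Proof:* We may assume $\|w\|=1$. Set $s=n/(n+k)\in(0,1)$ and $z=(I-sH)w$. The matrix $P=\delta_k\delta_k^{\mathrm T}/n$ is an orthogonal projection with mean $I/n$, and $A_kw=(I-P)w+Pz$. Thus

$$\|A_kw\|^2=1-D,\qquad D=\|Pw\|^2-\|Pz\|^2=(w+z)^{\mathrm T}P(w-z).$$

We have $n\,\mathsf E[D]=1-\|z\|^2$. Since $D^2\le\|w+z\|^2\|P(w-z)\|^2$, we also have

$$n\,\mathsf E[D^2]\le\|w+z\|^2\|w-z\|^2=(1+\|z\|^2)^2-4(w^{\mathrm T}z)^2.$$

Expanding $(1-D)^2$ therefore gives

$$\mathsf E\|A_kw\|^4\le1-\frac{1-R}{n},\qquad R=\|z\|^4+4\left(\|z\|^2-(w^{\mathrm T}z)^2\right).\tag{4}$$

The bounds on $H$ give $\|z\|\le1-s/2$. The expression $\|z\|^2-(w^{\mathrm T}z)^2$ is the squared distance from $z$ to the line $\mathbb{R}w$, so it is at most $\|s(H-\frac34I)w\|^2\le s^2/16$. Consequently,

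$$R\le\left(1-\frac s2\right)^4+\frac{s^2}4\le1-2s+\frac7{16}(4-s)s^2\le1-2s+\frac{4s^2}{1+2s}=\frac1{1+2s}.$$

Here the second inequality uses $s^4\le s^3$, and the third uses $(4-s)(1+2s)\le9$ on $[0,1]$. By (4),

$$\mathsf E\|A_kw\|^4\le1-\frac{2s}{n(1+2s)}=1-\frac2{3n+k}\le\rho_k^2.\qquad\blacksquare$$

We next apply this estimate to the two parts of the error.

*Lemma 2:* For every $k\ge1$,

$$\mathsf E\|u_k\|^4\le\frac{9n^2}{(n+k)^2}\|e_1\|^4,\qquad \mathsf E\|v_k\|^2\le\frac{3n\sigma^2}{2(n+k)^{2/3}}.$$

*Proof:* The matrix $A_k$ is independent of $(u_k,v_k)$. The first bound thus follows from Lemma 1 and

$$\rho_1\cdots\rho_{k-1}=\frac{3n}{3n+k-1}\le\frac{3n}{n+k}.$$

For the second, put $m_k=\mathsf E\|v_k\|^2$. Lemma 1 and the Cauchy–Schwarz inequality give $\mathsf E\|A_kw\|^2\le\rho_k\|w\|^2$ for fixed $w$. Moreover, $\xi_k$ has mean zero given $(\delta_k,v_k)$. Hence $m_{k+1}\le\rho_km_k+\mathsf E\|\xi_k\|^2$, that is,

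$$(3n+k)m_{k+1}\le(3n+k-1)m_k+\frac{n\sigma^2}{2}\cdot\frac{3n+k}{(n+k)^{5/3}}.$$

We sum these inequalities, starting from $m_1=0$. Since the integrand below is decreasing,

$$(3n+k-1)m_k\le\frac{n\sigma^2}2\int_0^k\frac{3n+t}{(n+t)^{5/3}}\,\mathrm dt=\frac{n\sigma^2}{2}\cdot\frac{3k}{(n+k)^{2/3}}.$$

The second bound follows because $k\le3n+k-1$. ∎

We can now prove the theorem. If $\|e_k\|>\alpha\|e_1\|+\beta$, then $\|u_k\|>\alpha\|e_1\|$ or $\|v_k\|>\beta$; the first alternative is impossible when $e_1=0$. The Markov inequality for $\|u_k\|^4$ and $\|v_k\|^2$ gives

$$\mathsf P\left(\|e_k\|>\alpha\|e_1\|+\beta\right)\le\frac{9n^2}{\alpha^4(n+k)^2}+\frac{3n\sigma^2}{2\beta^2(n+k)^{2/3}}.\tag{5}$$

By (2), (3), and $(n+1)^2\ge4n$,

$$\alpha^4(n+\bar k)^2\ge\frac{4n^2\exp(1)}\gamma,\qquad \beta^2(n+\bar k)^{2/3}\ge\frac{6n\sigma^2\exp(1)}\gamma.$$

At $k=\bar k$, the right-hand side of (5) is therefore at most

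$$\left(\frac94+\frac14\right)\frac{\gamma}{\exp(1)}<\gamma.$$

This proves Theorem 1. ∎

## IV. SOME REMARKS

We first compare the constants with those of the original argument. In inequality (15) of [2], the coefficient of $\|e_1\|$ is

$$\left(1+\sqrt{\frac{n\exp(1)}\gamma}\right)\sqrt{\frac{n+1}{n+\bar k}}.$$

Requiring this to be at most $\alpha$ leads to (2) with the parenthesized factor *squared*. Section III needs no such change.

Secondly, a better estimate of the mean squared error would not remove this difficulty. Take $\sigma=0$, $H=I/2$, and $e_1\ne0$. Direct expansion gives

$$\mathsf E\|e_{k+1}\|^2=\left(1-\frac1{n+k}+\frac n{4(n+k)^2}\right)\mathsf E\|e_k\|^2,$$

so that $\mathsf E\|e_k\|^2\ge n\|e_1\|^2/(n+k-1)$. For small $\gamma$ and $k=\lceil\tau_1\rceil$, the Markov bound based on the exact second moment is then

$$\frac{\mathsf E\|e_k\|^2}{\alpha^2\|e_1\|^2}\ge\frac{n}{(n+1)\left(1+\sqrt{n\exp(1)/\gamma}\right)}.$$

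For fixed $n$, the right-hand side is of order $\sqrt\gamma$ as $\gamma\to0$, and so it eventually exceeds $\gamma$. This is why we use a fourth moment. We apply it only to $u_k$, so finite variance of the noise still suffices.

Thirdly, (5) holds for every $k$ and contains more information than Theorem 1. For example, when $\sigma=0$, letting $\beta\downarrow0$ gives the following rule.

*Corollary 1:* In the setting of Section II with $\sigma=0$, let $\alpha>0$ and $\gamma\in(0,1)$. Every positive integer $\bar k\ge 3n/(\alpha^2\sqrt\gamma)-n$ satisfies

$$\mathsf P\left(\|x_{\bar k}-x^*\|\le\alpha\|x_1-x^*\|\right)\ge1-\gamma.$$

This count is linear in $n$, while that of [2, Corollary 2] grows as $n^{3/2}$.

## V. NUMERICAL EXAMPLE

We take $n=4$, $\sigma=0.025$, and $\alpha=\beta=\gamma=0.01$, which are values used in [2]. Then $\tau_1\approx1.70\times10^6$ and $\tau_2\approx1.65\times10^7$. With the squared factor, $\tau_1$ would become about $5.77\times10^7$ and would determine the stopping time.

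For these parameters, the right-hand side of (5) is

$$\frac{1.44\times10^{10}}{(k+4)^2}+\frac{37.5}{(k+4)^{2/3}}.$$

It is already below $0.01$ at $k=1.5\times10^6$, which is less than one tenth of the count in Theorem 1.

## VI. CONCLUDING REMARKS

We have derived the stopping rule of [2], with its stated constants, from a fourth-moment bound for one iteration. That bound uses only the spectral bounds on $H$ and the fact that $\delta_k\delta_k^{\mathrm T}/n$ is an orthogonal projection with mean $I/n$. The remainder of the proof is scalar, and it yields the explicit tail bound (5) at every iteration.
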